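# When forward-backward splitting needs regularization: an exact criterion and least squares counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regularization is added to the forward-backward method in order to turn weak convergence into strong convergence. We determine the maximal monotone operators $B$ on a Hilbert space for which it can be omitted. With step sizes in a compact subinterval of $(0,2\alpha)$, the plain method converges strongly for every $\alpha$-inverse strongly monotone $A$ such that $A+B$ has a zero if and only if $B$ is demiregular. Sufficiency is known, and we prove necessity.

For several standard penalties, we then construct least squares problems with an injective Hilbert-Schmidt operator on which strong convergence fails. This applies to iterative soft thresholding in $L^2(0,1)$, and to the projected Landweber method with a nonnegativity or box constraint, exact data and starting point zero. Strong convergence on all solvable least squares problems holds for the $L^p$ penalty exactly when $p>1$, for an $\ell_1$ penalty with positive weights exactly when the weights are bounded away from zero, and for total variation on $(0,1)^d$ exactly when $d\le2$.

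**MSC:** 47H05; 47J25; 65J20; 90C25

**Keywords:** forward-backward splitting; regularization method; strong convergence; demiregular operator; projected Landweber method; total variation

## 1 Introduction

Let $H$ be a real Hilbert space, let $A:H\to H$ be $\alpha$-inverse strongly monotone, and let $B:H\to2^H$ be maximal monotone. We consider the variational inclusion
$$0\in Ax+Bx .$$
Its main instance is the minimization of $F+G$, where $F$ is convex with $(1/\alpha)$-Lipschitz gradient $A=\nabla F$, and $G$ is proper, convex and lower semicontinuous with $B=\partial G$. In applications the penalty $G$ is chosen once, whereas $F$ changes with the data. Often $F(x)=\frac12\|Kx-q\|^2$ with $K$ bounded and linear.

Put $T_r=(I+rB)^{-1}(I-rA)$. The forward-backward method [1, 2] is
$$x_{n+1}=T_{r_n}x_n,\qquad n\ge0. \tag{1.1}$$
If a solution exists and
$$0<a\le r_n\le b<2\alpha, \tag{1.2}$$
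then $\{x_n\}$ converges weakly to a solution [3, 4]. Norm convergence can fail. The examples that show this for (1.1) and related processes go back to Genel and Lindenstrauss [5], Baillon [6], Güler [7] and Hundal [8]; see also [3, 9]. They have led to many regularized variants of the method, such as [10–12]. Improving on Qin *et al.* [10], Cholamjiak *et al.* [11] obtained the following result, which we quote without error terms.

**Theorem C** *Let $S=(A+B)^{-1}(0)$ be nonempty and let $f:H\to H$ be a contraction. Let $\{\alpha_n\}\subset(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and assume* (1.2). *Then*
$$z_{n+1}=T_{r_n}\big(\alpha_nf(z_n)+(1-\alpha_n)z_n\big) \tag{1.3}$$
*converges strongly to the point $\bar x=P_Sf(\bar x)$.*

The test problem in [11] is an $\ell_1$ least squares problem. For that penalty, however, the plain method converges strongly even in $\ell_2$, by a theorem of Daubechies, Defrise and De Mol [13]; see also [14]. This raises the question of which operators $B$ actually require regularization.

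The known counterexamples do not answer it, because they do not allow $B$ to be prescribed. On the positive side there are sufficient conditions, such as uniform monotonicity [15] and the demiregularity of Attouch, Briceño-Arias and Combettes [16]; see [4]. For the projected Landweber method, Eicke [17] proved weak convergence; see also [18]. To our knowledge, its strong convergence has remained undecided even for the constraint $x\ge0$.

In this paper we prove that demiregularity of $B$ is necessary, as well as sufficient, for (1.1)–(1.2) to converge strongly for every $A$ such that $A+B$ has a zero (Theorem 3.1). The same holds with the roles of $A$ and $B$ exchanged (Theorem 3.2). We then give a geometric condition on $B$ under which strong convergence fails already for a least squares term (Theorem 3.3).

To describe the applications, say that $G$ has *property* (S) if (1.1)–(1.2) converges strongly, from every starting point, whenever $F$ is as above and $F+G$ has a minimizer. Say that $G$ has *property* (LS) if this holds for all such $F$ of the form $\frac12\|Kx-q\|^2$. Section 4 establishes the following table.

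| Penalty or constraint | (S) holds | (LS) holds |
|---|---|---|
| $\sum_i\gamma_i\lvert x_i\rvert$ on $\ell_2$, all $\gamma_i>0$ | iff $\inf\gamma_i>0$ | iff $\inf\gamma_i>0$ |
| $\int_0^1\lvert x\rvert^p$ on $L^2(0,1)$, $1\le p<\infty$ | iff $p\ge2$ | iff $p>1$ |
| $x\ge0$, or $0\le x\le1$, in $L^2(0,1)$ | no | no |
| total variation on $L^2((0,1)^d)$ | iff $d\le2$ | iff $d\le2$ |

The operators $K$ in the negative results are constructed for the purpose. We make no claim about a prescribed $K$, such as a given convolution.

Two ideas are borrowed from the classical counterexamples [5–8]: a path through successive quarter circles, and widely separated time scales. What we add is an argument that forces the iterates to follow this path using only a Fejér-type inequality, so that $B$ need not be known explicitly. For least squares problems, we also use corners of a set $B^{-1}(v)$ to obtain one-sided conditions from linear equations.

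## 2 Preliminaries and lemmas

We write $\rightharpoonup$ for weak convergence and refer to [19] for standard facts on monotone operators. The mapping $A$ is *$\alpha$-inverse strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad\text{for all }x,y\in H.$$
By the Baillon-Haddad theorem, a $(1/\alpha)$-Lipschitz gradient of a convex function has this property. If $B$ is maximal monotone, then each set $B^{-1}(v)$ is closed and convex, and both $J=(I+B)^{-1}$ and $I-J$ are firmly nonexpansive.

Following [16], we call $B$ *demiregular* if
$$v_n\in Bz_n,\quad v\in Bx,\quad z_n\rightharpoonup x,\quad v_n\to v\qquad\Longrightarrow\qquad z_n\to x .$$

Our negative results hold under a step size condition weaker than (1.2), namely
$$0<r_n\le2\alpha,\qquad \sum_{n=0}^\infty r_n=\infty. \tag{2.1}$$

**Lemma 2.1** [4, Theorem 4.1] *Assume $(A+B)^{-1}(0)\ne\emptyset$ and* (1.2). *Then* (1.1) *converges weakly to a zero of $A+B$. The convergence is strong if $A$ or $B$ is demiregular.*

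The next three lemmas are standard in substance, and we include their short proofs.

**Lemma 2.2** *If $h\in Ay+By$, then every sequence* (1.1) *satisfies*
$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-2r_n\langle h,x_{n+1}-y\rangle-\Big(1-\frac{r_n}{2\alpha}\Big)\|x_{n+1}-x_n\|^2. \tag{2.2}$$

*Proof* Monotonicity of $B$ gives
$$\langle x_n-x_{n+1}-r_n(Ax_n-Ay)-r_nh,\;x_{n+1}-y\rangle\ge0.$$
Moreover,
$$\langle Ax_n-Ay,x_{n+1}-y\rangle\ge\alpha\|Ax_n-Ay\|^2-\|Ax_n-Ay\|\,\|x_{n+1}-x_n\|\ge-\frac{\|x_{n+1}-x_n\|^2}{4\alpha}.$$
Now use $2\langle x_n-x_{n+1},x_{n+1}-y\rangle=\|x_n-y\|^2-\|x_{n+1}-y\|^2-\|x_{n+1}-x_n\|^2$. □

**Lemma 2.3** *Let $p=\sum t_iu_i$ be a convex combination of points with $\|u_i\|\le1$ and $\|u_i-Ju_i\|\le\eta$. Then $\|p-Jp\|\le\eta+\sqrt{2\eta}$.*

*Proof* Put $U=I-J$. Since $U$ is firmly nonexpansive and $\sum t_i(p-u_i)=0$,
$$\sum t_i\|Up-Uu_i\|^2\le\sum t_i\langle Up-Uu_i,p-u_i\rangle=-\sum t_i\langle Uu_i,p-u_i\rangle\le2\eta .$$
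Hence $\|Up-Uu_i\|\le\sqrt{2\eta}$ for some $i$. □

**Lemma 2.4** *Let $G$ be proper, convex and lower semicontinuous. Then $\partial G$ is demiregular if and only if*
$$z_n\rightharpoonup x\in D(\partial G),\quad G(z_n)\to G(x)\qquad\Longrightarrow\qquad z_n\to x. \tag{2.3}$$

*Proof* Let $v_n\in\partial G(z_n)$, $z_n\rightharpoonup x$ and $v_n\to v\in\partial G(x)$. Then
$$\langle v,z_n-x\rangle\le G(z_n)-G(x)\le\langle v_n,z_n-x\rangle,$$
so $G(z_n)\to G(x)$. Thus (2.3) implies demiregularity.

Conversely, let $z_n$ and $x$ satisfy the hypotheses of (2.3), and take $v\in\partial G(x)$. The function $\tilde G=G-\langle v,\cdot\rangle$ is minimized at $x$. Let $z_n'$ minimize $\tilde G+\frac12\|\cdot-z_n\|^2$. Then
$$\tfrac12\|z_n'-z_n\|^2\le\tilde G(z_n)-\tilde G(x)\to0,\qquad v+z_n-z_n'\in\partial G(z_n').$$
Demiregularity gives $z_n'\to x$, and hence $z_n\to x$. □

We shall use the following normalization. Given $\bar x,v\in H$ and $\rho>0$, put
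$$A'x=\rho^{-1}\big(A(\bar x+\rho x)+v\big),\qquad B'x=\rho^{-1}\big(B(\bar x+\rho x)-v\big). \tag{2.4}$$
Then $\{x_n\}$ satisfies (1.1) for $(A,B)$ exactly when $\{(x_n-\bar x)/\rho\}$ satisfies it for $(A',B')$. The substitution preserves $\alpha$ and the property of being the gradient of a convex function.

We next attach a polygon to an orthonormal sequence $\{u_k\}_{k\ge0}$. List the pairs of integers $(k,l)$ with $k\ge0$ and $0\le l<2^{k+5}$ in lexicographic order. For the $j$th pair, $j\ge0$, put
$$k(j)=k,\qquad \theta_j=2^{-k-6}\pi,\qquad \phi_j=l\theta_j\in[0,\pi/2).$$
Let $R_0=3/5$ and $R_{j+1}=R_j/\cos\theta_j$, and define
$$p_j=R_j\big(\cos\phi_j\,u_{k(j)}+\sin\phi_j\,u_{k(j)+1}\big),\qquad d_j=p_{j+1}-p_j .$$
The addition formulas give
$$d_j=R_j\tan\theta_j\big(-\sin\phi_j\,u_{k(j)}+\cos\phi_j\,u_{k(j)+1}\big).$$
The polygon has three properties.

- **(P1)** $p_0=\frac35u_0$, $\|p_j\|\le\frac23$, $0<\|d_j\|\le1$, and $p_j\rightharpoonup0$.
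- **(P2)** $p_j$ is a combination of $u_{k(j)}$ and $u_{k(j)+1}$ with nonnegative coefficients whose sum is at most $19/20$.
- **(P3)** $\langle d_j,p_i\rangle\ge0$ for $i\ge j$, with equality when $k(i)\ge k(j)+2$.

Indeed, $\prod\cos\theta_j\ge1-\sum\theta_j^2/2=1-\pi^2/128>9/10$, so $R_j\le2/3$. This gives (P1), and also (P2) because $2\sqrt2/3<19/20$. For $i\ge j$, the number $\langle d_j,p_i\rangle$ is a positive multiple of $\sin(\phi_i-\phi_j)$ if $k(i)=k(j)$, and of $\cos\phi_j\cos\phi_i$ if $k(i)=k(j)+1$. Otherwise it is zero. This gives (P3).

From now on, $\varepsilon_j=2^{-j-12}$. The next lemma is the main tool.

**Lemma 2.5** *Let $0\in A0+B0$, and let $\{x_n\}$ satisfy* (1.1), (2.1) *and $\|x_0-u_0\|\le1/10$. Suppose that for each $j\ge0$ there is a number $\tau_j\ge2\alpha$ such that:*

(i) *there are $y_j$ and $h_j\in Ay_j+By_j$ with $\|y_j-p_j\|\le\varepsilon_j$ and $\|h_j\|\le\varepsilon_j/\tau_j$;*

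(ii) *whenever $\sum_{n=m}^{N-1}r_n\ge\tau_j$, some $n$ with $m\le n\le N$ satisfies $\langle d_j,x_n\rangle\ge-\varepsilon_j$.*

*Then $\{x_n\}$ has no strongly convergent subsequence, and $\|x_n\|\ge3/40$ for all $n$.*

*Proof* Inequality (2.2) with $y=h=0$ gives $\|x_n\|\le\|x_0\|\le11/10$. In particular $\|x_n-y_j\|\le2$. Put
$$V_j(x)=\|x\|^2-2\langle x,p_j\rangle=\|x-p_j\|^2-\|p_j\|^2 .$$
Then $V_0(x_0)\le\frac14-\frac9{25}=-\frac{11}{100}$, and $V_{j+1}(x)=V_j(x)-2\langle d_j,x\rangle$.

Set $n_0=0$. Given $n_j$, let $N$ be the least index with $\sum_{n=n_j}^{N-1}r_n\ge\tau_j$. This sum is at most $2\tau_j$. By (ii), we can choose $n_{j+1}\in[n_j,N]$ with $\langle d_j,x_{n_{j+1}}\rangle\ge-\varepsilon_j$.

Let $n_j\le n\le n_{j+1}$. Summing (2.2) for the pair $(y_j,h_j)$ gives
$$\|x_n-y_j\|^2\le\|x_{n_j}-y_j\|^2+8\varepsilon_j .$$
Replacing $y_j$ by $p_j$ changes the difference of the two squares by at most $2\varepsilon_j\|x_n-x_{n_j}\|\le5\varepsilon_j$. Therefore
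$$V_j(x_n)\le V_j(x_{n_j})+13\varepsilon_j,\qquad V_{j+1}(x_{n_{j+1}})\le V_j(x_{n_j})+15\varepsilon_j .$$
Since $15\sum\varepsilon_j<1/100$, induction gives $V_j(x_n)\le-1/10$. Consequently,
$$\langle x_n,p_j\rangle\ge\frac1{20}\qquad\text{for } n_j\le n\le n_{j+1}. \tag{2.5}$$

As $p_j\rightharpoonup0$, (2.5) shows that $\{n_j\}$ is not eventually constant. Hence every $n$ lies in some interval $[n_{j(n)},n_{j(n)+1}]$, and $j(n)\to\infty$. Along a strongly convergent subsequence we would have $\langle x_n,p_{j(n)}\rangle\to0$, contrary to (2.5). The bound on $\|x_n\|$ follows from (2.5) and $\|p_j\|\le2/3$. □

## 3 Main results

We first treat a prescribed operator $B$.

**Theorem 3.1** *Let $B$ be a maximal monotone operator on $H$ and let $\alpha>0$. The following are equivalent.*

(a) *$B$ is demiregular.*

(b) *For every $\alpha$-inverse strongly monotone $A:H\to H$ with $(A+B)^{-1}(0)\neq\emptyset$, every sequence* (1.1)–(1.2) *converges strongly.*

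(c) *Statement* (b) *holds for those $A$ that are gradients of convex functions.*

*More precisely, suppose that* (a) *fails. Then there are a convex function $F$ with $(1/\alpha)$-Lipschitz gradient and $(\nabla F+B)^{-1}(0)\ne\emptyset$, and a ball of positive radius, with the following property. For $A=\nabla F$, every $x_0$ in the ball and all step sizes* (2.1), *the sequence* (1.1) *has no strongly convergent subsequence.*

*Proof* Lemma 2.1 gives (a) ⇒ (b), and (b) ⇒ (c) is trivial. It remains to prove the last assertion.

Suppose that (a) fails. After passing to a subsequence and applying (2.4), we may assume
$$0\in B0,\qquad v_n\in Bz_n,\qquad v_n\to0,\qquad z_n\rightharpoonup0,\qquad\|z_n\|\to1 .$$
Since $z_n=J(z_n+v_n)$, we have $\|z_n-Jz_n\|\le\|v_n\|\to0$.

We fix all numerical parameters before choosing any vectors. Put
$$\lambda_0=\frac1{4\alpha},\qquad\tau_j=\frac2{\lambda_j\varepsilon_j^2},\qquad\lambda_{j+1}=\frac{\varepsilon_j}{4\tau_j},\qquad\delta_j=\min\Big\{\varepsilon_j,\ \frac{\varepsilon_j}{2\tau_j(1+1/(2\alpha))}\Big\}.$$
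Then $\lambda_{j+1}\le\lambda_j/2$ and $\tau_j\ge2\alpha$. Choose a decreasing sequence $\eta_k>0$ such that $\eta_k+\sqrt{2\eta_k}\le\delta_j$ for the finitely many $j$ with $k(j)=k$.

We now choose orthonormal vectors $u_k$ with $\|u_k-Ju_k\|\le\eta_k$. Given $u_0,\dots,u_{k-1}$, project $z_n$ onto their orthogonal complement and normalize. The resulting vectors $z_n'$ are defined for large $n$ and satisfy $\|z_n'-z_n\|\to0$. Hence $\|z_n'-Jz_n'\|\to0$, and we may take $u_k=z_n'$ with $n$ large.

Form the polygon of $\{u_k\}$. By (P2), Lemma 2.3 and $J0=0$,
$$\|p_j-Jp_j\|\le\delta_j. \tag{3.1}$$
Define
$$F(x)=\frac12\sum_{j=0}^\infty\lambda_j\big(\min\{\langle d_j,x\rangle,0\}\big)^2 .$$
This function is convex, $\nabla F(0)=0$, and $\nabla F$ is Lipschitz with constant at most $\sum\lambda_j\le1/(2\alpha)$. Also $\langle\nabla F(x),x\rangle=2F(x)$. Let $A=\nabla F$, let $\|x_0-u_0\|\le1/10$, and assume (2.1). We verify the two conditions of Lemma 2.5.

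By (P3), the terms with index at most $j$ do not contribute to $\nabla F(p_j)$. Thus
$$\|\nabla F(p_j)\|\le\sum_{i>j}\lambda_i\le\frac{\varepsilon_j}{2\tau_j}.$$
Put $y_j=Jp_j$ and $h_j=\nabla F(y_j)+p_j-y_j\in Ay_j+By_j$. By (3.1), $\|y_j-p_j\|\le\varepsilon_j$ and
$$\|h_j\|\le\|\nabla F(p_j)\|+\Big(1+\frac1{2\alpha}\Big)\delta_j\le\frac{\varepsilon_j}{\tau_j}.$$
This is condition (i).

The resolvents of $B$ are nonexpansive and fix $0$. Since $\nabla F$ is $2\alpha$-inverse strongly monotone and $r_n\le2\alpha$, we obtain
$$\|x_{n+1}\|^2\le\|x_n-r_n\nabla F(x_n)\|^2\le\|x_n\|^2-2r_nF(x_n). \tag{3.2}$$
Suppose that $\sum_{n=m}^{N-1}r_n\ge\tau_j$ and that $\langle d_j,x_n\rangle<-\varepsilon_j$ for all $m\le n\le N$. Summing (3.2) gives $\|x_m\|^2\ge\tau_j\lambda_j\varepsilon_j^2=2$, whereas $\|x_m\|\le11/10$. This contradiction proves (ii). Lemma 2.5 and the inverse of (2.4) complete the proof. □

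In particular, by Lemma 2.4, a penalty $G$ has property (S) if and only if it satisfies (2.3).

The same construction applies to a prescribed operator $A$.

**Theorem 3.2** *Let $A:H\to H$ be $\alpha$-inverse strongly monotone. Then $A$ is demiregular if and only if, for every maximal monotone $B$ with $(A+B)^{-1}(0)\ne\emptyset$, every sequence* (1.1)–(1.2) *converges strongly.*

*Proof* One direction is Lemma 2.1. Suppose that $A$ is not demiregular. Since $A$ is maximal monotone, we can normalize it so that $A0=0$ and carry out the preceding construction with $A$ in place of $B$. Take $B=\nabla F$.

Condition (i) of Lemma 2.5 depends only on the sum $A+B$, so it holds as before. We have $x_{n+1}+r_n\nabla F(x_{n+1})=x_n-r_nAx_n$, and $I-r_nA$ is nonexpansive. Hence
$$\|x_{n+1}\|^2+4r_nF(x_{n+1})\le\|x_n\|^2 .$$
This inequality replaces (3.2) and gives condition (ii). □

The function $F$ in Theorem 3.1 is not quadratic. In general it cannot be, since for $B=0$ the linear Landweber method converges strongly. We now show that a quadratic function suffices when a set $B^{-1}(v)$ has enough corners.

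**Theorem 3.3** *Let $H$ be separable, let $B$ be maximal monotone, and let $\bar x\in C:=B^{-1}(v)$. Suppose that there are sequences $\{u_k\}_{k\ge0}$, $\{c_j\}_{j\ge0}$ and $\{g_j\}_{j\ge0}$ such that:*

(a) *all the vectors $u_k,c_j$ are pairwise orthogonal and belong to $C-\bar x$, and $\|u_k\|=\rho>0$ for all $k$;*

(b) *$\langle g_j,x-\bar x\rangle\ge0$ for $x\in C$, $\langle g_j,u_k\rangle=0$, and $\langle g_j,c_i\rangle=\delta_{ij}$;*

(c) *$v$ is orthogonal to all $c_j$, and to all $u_k$ with $k\ge1$.*

*Then there are an injective, positive, self-adjoint Hilbert-Schmidt operator $K$ with $\|K\|\le1$ and a vector $q$ such that, for $Ax=K^*(Kx-q)$, the point $\bar x$ is the only zero of $A+B$ and the following holds. If*
$$\|x_0-\bar x-u_0\|\le\frac\rho{10},\qquad0<r_n\le\frac2{\|K\|^2},\qquad\sum_{n=0}^\infty r_n=\infty,$$
*then* (1.1) *has no strongly convergent subsequence, and $\|x_n-\bar x\|\ge3\rho/40$ for all $n$. If $v=0$, then $q=K\bar x$.*

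*Proof* Apply (2.4) to $B$, and replace $u_k,c_j,g_j$ by $u_k/\rho,\ c_j/\rho,\ \rho g_j$. We may then assume that $0\in C=B^{-1}(0)$ and that $\{u_k\}$ is orthonormal. The letter $v$ continues to denote the original vector in (c). We shall construct a positive operator $Q$ and apply Lemma 2.5 to the pair $(Q,B)$.

*Step 1: linear equations that imply one-sided conditions.* Form the polygon of $\{u_k\}$. Choose $0<\sigma_j\le1/20$ with $\sigma_j\|c_j\|\le\varepsilon_j$, and put
$$y_j=p_j+\sigma_jc_j,\qquad w_j=d_j-\sum_{i\ge j}\sigma_i^{-1}\langle d_j,p_i\rangle\,g_i .$$
By (P2) and convexity, $y_j\in C$. By (P3), the sum defining $w_j$ is finite and has nonnegative coefficients. Also $w_j\ne0$, since $\langle w_j,d_j\rangle=\|d_j\|^2$. Conditions (a) and (b) give
$$\langle w_j,y_l\rangle=0\qquad\text{for } l\ge j, \tag{3.3}$$
$$x\in C,\quad\langle w_j,x\rangle=0\qquad\Longrightarrow\qquad\langle d_j,x\rangle\ge0. \tag{3.4}$$

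Let $Y_j$ be the closed span of $\{y_l:l\ge j\}$. It lies in the closed span of the $u_k$ with $k\ge k(j)$ and the $c_l$ with $l\ge j$. By orthogonality, $\bigcap_jY_j=\{0\}$. Thus the increasing union $\bigcup_jY_j^\perp$ is dense in $H$. It contains $v$ by (c).

Take a countable dense subset of this union that contains $v$. List it as $\{w_j'\}$, inserting zeros where necessary so that $w_j'\in Y_j^\perp$ for every $j$. Let $P_j$ be the orthogonal projection onto the span of $w_j$ and $w_j'$. By (3.3),
$$P_jy_l=0\qquad\text{for } l\ge j. \tag{3.5}$$

*Step 2: choice of the weights.* Put $\lambda_0=1/2$. Given positive numbers $\lambda_0,\dots,\lambda_j$, let
$$Q_j=\sum_{i\le j}\lambda_iP_i,\qquad M_j=Q_j+B.$$
The operator $M_j$ is maximal monotone. If $0\in M_jx$, then monotonicity of $B$ and $0\in B0$ give $\langle Q_jx,x\rangle\le0$. Hence $P_ix=0$ for $i\le j$, and $x\in C$. By (3.4), $\langle d_j,x\rangle\ge0$.

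For $\tau>0$, consider
$$W_j(\tau)=\Big\{x:\ \|x\|\le2,\ \ \langle h,x-y\rangle\le\frac{(2+\|y\|)^2}{\tau}\ \text{ whenever } h\in M_jy\Big\}.$$
These sets are weakly compact and decrease as $\tau$ increases. By maximality of $M_j$, their intersection consists of zeros of $M_j$. It therefore misses the weakly closed half-space $\{x:\langle d_j,x\rangle\le-\varepsilon_j\}$. By compactness, there is $\tau_j\ge4$ such that
$$\langle d_j,x\rangle>-\varepsilon_j\qquad\text{for all } x\in W_j(\tau_j). \tag{3.6}$$
Put $\lambda_{j+1}=\min\{\lambda_j/2,\ \varepsilon_j/(4\tau_j)\}$ and continue.

Let $Q=\sum_j\lambda_jP_j$. This operator is positive and of trace class. It is injective because $\{w_j'\}$ is dense. Moreover,
$$\frac12\le\|Q\|\le1,\qquad\|Q-Q_j\|\le\frac{\varepsilon_j}{2\tau_j}. \tag{3.7}$$
Every zero $x$ of $Q+B$ satisfies $\langle Qx,x\rangle\le0$, so $0$ is the only zero.

*Step 3: application of Lemma 2.5.* The operator $Q$ is $\alpha$-inverse strongly monotone with $\alpha=1/\|Q\|$, and $2\alpha\le4\le\tau_j$. Since $0\in By_j$, we may take $h_j=Qy_j$. By (3.5), $h_j=(Q-Q_j)y_j$. As $\|y_j\|\le1$, condition (i) follows from (3.7).

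To prove (ii), suppose that $s:=\sum_{n=m}^{N-1}r_n\ge\tau_j$, and put
$$\hat x=\frac1s\sum_{n=m}^{N-1}r_nx_{n+1}.$$
By (2.2), all iterates have norm at most $11/10$, and so does $\hat x$. Let $h\in M_jy$. Then $h+(Q-Q_j)y\in Qy+By$, and summation of (2.2) gives
$$\langle h+(Q-Q_j)y,\ \hat x-y\rangle\le\frac{\|x_m-y\|^2}{2s}\le\frac{(2+\|y\|)^2}{2\tau_j}.$$
Together with (3.7), this shows that $\hat x\in W_j(\tau_j)$. By (3.6), one of $x_{m+1},\dots,x_N$ satisfies $\langle d_j,x_n\rangle>-\varepsilon_j$. Thus Lemma 2.5 applies.

*Step 4: least squares form.* In the original variables, the forward operator is $Ax=Q(x-\bar x)-v$. Let $K=Q^{1/2}$. We have $v=w_j'$ for some $j$, and therefore
$$|\langle v,x\rangle|\le\|v\|\,\|P_jx\|\le\lambda_j^{-1/2}\|v\|\,\|Kx\|\qquad\text{for all } x.$$
So the functional $Kx\mapsto\langle v,x\rangle$ is bounded on the range of $K$. By the Riesz theorem, $v=Kq_0$ for some $q_0\in H$. With $q=K\bar x+q_0$, we obtain $Ax=K^*(Kx-q)$. If $v=0$, then $q_0=0$ by injectivity. □

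**Remark 3.4** The proof of Theorem 3.3 uses the iteration only through (2.2) without its last term, together with $r_n\le4$ and $\sum r_n=\infty$. For such step sizes, its conclusion therefore also holds for the proximal point algorithm applied to $A+B$.

## 4 Applications and examples

We now apply the main results to the penalties in the table of Section 1.

### 4.1 Cone constraints and weighted $\ell_1$ penalties

**Theorem 4.1** *Let $H$ be separable, let $B$ be maximal monotone, and suppose that $C=B^{-1}(v)$ is a cone containing an orthonormal sequence $\{e_i\}_{i\ge0}$. Suppose that there are vectors $e_i^*$ with $\langle e_i^*,e_l\rangle=\delta_{il}$ and $\langle e_i^*,x\rangle\ge0$ on $C$. Assume that either $v=0$, or $\langle v,e_i\rangle>0$ for all $i$.*

*Then, for some $\bar x\ne0$, the conclusion of Theorem* 3.3 *holds with the starting point $x_0=0$, and $\|x_n-\bar x\|\ge\|\bar x\|/14$ for all $n$.*

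*Proof* If $v\ne0$, use $\langle v,e_i\rangle\to0$ to choose pairwise distinct indices $i(l),i'(l)\ge1$, for $l\ge1$, such that
$$\beta_l:=\frac{\langle v,e_{i(l)}\rangle}{\langle v,e_{i'(l)}\rangle}\le\frac{2^{-l}}{10}.$$
If $v=0$, choose any pairwise distinct indices $i(l),i'(l)\ge1$ and put $\beta_l=0$. Define
$$\bar x=e_0+\sum_{l\ge1}\beta_le_{i'(l)},\qquad\tilde e_l=\frac{e_{i(l)}-\beta_le_{i'(l)}}{\sqrt{1+\beta_l^2}}.$$
The vectors $\tilde e_l$ are orthonormal and orthogonal to $v$ and $e_0$. The points $\bar x$, $\bar x-e_0$ and $\bar x+\tilde e_l$ are nonnegative combinations of the $e_i$, so they lie in $C$.

Theorem 3.3 now applies with $\rho=1$ and
$$u_0=-e_0,\qquad u_k=\tilde e_{2k}\ (k\ge1),\qquad c_j=\tilde e_{2j+1},\qquad g_j=\sqrt{1+\beta_{2j+1}^2}\;e^*_{i(2j+1)}.$$
Since $\|\bar x+u_0\|\le1/10$, the starting point $0$ is allowed. Finally, $\|\bar x\|^2\le1.01$, so $3/40\ge\|\bar x\|/14$. □

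Let $C$ be the cone of nonnegative elements of $\ell_2$ or of $L^2(0,1)$, let $B$ be its normal cone operator, and let $v=0$. For $e_i=e_i^*$ take disjointly supported nonnegative unit vectors. Theorem 4.1 gives an injective compact operator $K$ and a point $\bar x\ge0$ for which the projected Landweber method
$$x_{n+1}=P_C\big(x_n-r_nK^*(Kx_n-K\bar x)\big),\qquad x_0=0,$$
stays at a positive distance from $\bar x$. The data are exact, so no stopping rule can give norm convergence as the noise level tends to zero.

The next result shows that the lower bound on the weights assumed in [13] is necessary.

**Theorem 4.2** *Let $G(x)=\sum_i\gamma_i|x_i|$ on $\ell_2$, with all $\gamma_i>0$. Each of the properties* (S) *and* (LS) *is equivalent to $\inf_i\gamma_i>0$.*

*Proof* Suppose that $\gamma=\inf_i\gamma_i>0$. If $v_n\in\partial G(z_n)$ and $v_n\to v$, then for large $n$ the support of $z_n$ lies in the finite set of coordinates where $|v|\ge\gamma/2$. Hence $\partial G$ is demiregular, and (S) holds. This direction is known [13, 14].

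If $\gamma=0$, choose an infinite set $\Lambda$ with $\sum_{i\in\Lambda}\gamma_i^2<\infty$. Let $v$ have coordinates $\gamma_i$ on $\Lambda$ and $0$ elsewhere. Then $(\partial G)^{-1}(v)$ is the cone of nonnegative sequences supported in $\Lambda$. Theorem 4.1, applied to the coordinate vectors indexed by $\Lambda$, shows that (LS) fails. □

### 4.2 Pointwise penalties

Let $\varphi:\mathbb R\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and put
$$G_\varphi(x)=\int_0^1\varphi(x(\omega))\,d\omega,\qquad x\in L^2(0,1).$$
For $x,v\in L^2(0,1)$, we have $v\in\partial G_\varphi(x)$ if and only if $v(\omega)\in\partial\varphi(x(\omega))$ almost everywhere [19].

**Theorem 4.3**

(a) *$G_\varphi$ has property* (S) *if and only if $\varphi$ is strictly convex on its domain and $\liminf_{|t|\to\infty}\varphi(t)/t^2>0$.*

(b) *If $\varphi$ is affine on a nondegenerate interval but not on all of $\mathbb R$, then* (LS) *fails. The starting point can be taken to be the constant $t_0$, where $t_0$ is a finite endpoint of a maximal such interval.*

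(c) *For $\varphi(t)=|t|^p$ with $1\le p<\infty$, property* (S) *holds exactly when $p\ge2$, and* (LS) *holds exactly when $p>1$.*

*Proof* We begin with (b). Let $s$ be the slope of $\varphi$ on the maximal interval, which is then $\Delta=(\partial\varphi)^{-1}(s)$. After a reflection if necessary, $t_0=\min\Delta$ and $[t_0,t_0+2\ell]\subset\Delta$ for some $\ell>0$. For $v\equiv s$, the set $C=(\partial G_\varphi)^{-1}(v)$ consists of the functions with values in $\Delta$.

Let $\chi$ be the characteristic function of $(0,1/2)$. Choose pairwise disjoint intervals $E_j,E_j'\subset(1/2,1)$ with $|E_j|=|E_j'|>0$ and $\sum|E_j'|\le1/200$. Put
$$\bar x=t_0+\ell\chi+\ell\sum_j1_{E_j'},\qquad u_0=-\ell\chi,\qquad u_k(\omega)=\ell\chi(\omega)\operatorname{sign}\sin(2^{k+1}\pi\omega)\quad(k\ge1),$$
$$c_j=\ell\,(1_{E_j}-1_{E_j'}),\qquad g_j=\frac{1_{E_j}}{\ell|E_j|}.$$
The functions $u_k$ with $k\ge1$ and all $c_j$ have mean zero. Also $\bar x=t_0$ on $E_j$, so $\langle g_j,x-\bar x\rangle\ge0$ on $C$. Thus the hypotheses of Theorem 3.3 hold with $\rho=\ell/\sqrt2$. Since $\|t_0-\bar x-u_0\|\le\ell/\sqrt{200}=\rho/10$, part (b) follows.

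For (a), we test condition (2.3). If $\varphi$ is affine on $[t-\ell,t+\ell]$, the functions $t+\ell\operatorname{sign}\sin(2^n\pi\omega)$ violate it. If the growth condition fails, then, since $\varphi$ has an affine minorant, there are $|t_n|\to\infty$ with $\varphi(t_n)/t_n^2\to0$. Take $t\in D(\partial\varphi)$, and let $z_n$ equal $t_n$ on $(0,t_n^{-2})$ and $t$ elsewhere. Then $z_n\rightharpoonup t$ and $G_\varphi(z_n)\to\varphi(t)$, but $\|z_n-t\|\to1$. So (2.3) fails again.

The converse is an argument of the type used by Visintin [20]. Assume both conditions on $\varphi$. Let $z_n\rightharpoonup x$, $G_\varphi(z_n)\to G_\varphi(x)$ and $v\in\partial G_\varphi(x)$. The nonnegative functions
$$D_n=\varphi(z_n)-\varphi(x)-v\,(z_n-x)$$
tend to zero in $L^1$. So every subsequence has a further subsequence along which $D_n\to0$ almost everywhere. Along it, strict convexity gives $z_n\to x$ almost everywhere.

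The growth condition gives $\varphi(t)\ge ct^2-c'$ for some $c>0$ and $c'\in\mathbb R$. By Young's inequality, $\frac c2z_n^2\le D_n+\psi$ for a fixed $\psi\in L^1$. Hence $\{z_n^2\}$ is uniformly integrable, and Vitali's theorem gives $z_n\to x$ in $L^2$. This proves (a).

For (c), it remains to prove (LS) when $p>1$. We adapt Bruck's argument for even functions [21], in the approximately even form due to Okochi [22]. Put
$$D(t,z)=\varphi(t+z)-\varphi(t)-\varphi'(t)z.$$
The ratio $D(1,-z)/D(1,z)$ is continuous for $z\ne0$, and it tends to $1$ as $z\to0$ and as $|z|\to\infty$. By homogeneity, there is $\kappa\in(0,1]$ with $\kappa D(t,-z)\le D(t,z)$ for all $t,z$. Convexity in $z$ then gives $D(t,-\kappa z)\le D(t,z)$.

Let $\Phi(x)=\frac12\|Kx-q\|^2+G_\varphi(x)$ have a minimizer, and let $\bar x$ be the weak limit of (1.1)–(1.2). The optimality condition at $\bar x$ yields
$$\Phi(\bar x+z)-\Phi(\bar x)=\frac12\|Kz\|^2+\int_0^1D(\bar x,z)\,d\omega .$$
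Therefore
$$\Phi(\bar x-\kappa z)\le\Phi(\bar x+z)\qquad\text{for all } z\in L^2(0,1). \tag{4.1}$$

The descent lemma and the subgradient inequalities for the two terms of $\Phi$ give, for every $y$,
$$2r_n\big(\Phi(x_{n+1})-\Phi(y)\big)\le\|x_n-y\|^2-\|x_{n+1}-y\|^2+\Big(\frac{r_n}\alpha-1\Big)\|x_{n+1}-x_n\|^2. \tag{4.2}$$
Taking $y=x_n$ shows that $\Phi(x_n)$ is nonincreasing. By (2.2), $\|x_n-\bar x\|$ decreases to a limit $\mu$, and $s_m:=\sum_{n\ge m}\|x_{n+1}-x_n\|^2\to0$.

Let $m<N$ and $y=\bar x-\kappa(x_N-\bar x)$. By (4.1), $\Phi(y)\le\Phi(x_{n+1})$ for $n<N$. Summing (4.2) gives $\|x_N-y\|^2\le\|x_m-y\|^2+s_m$, that is,
$$(1+2\kappa)\|x_N-\bar x\|^2\le\|x_m-\bar x\|^2+2\kappa\langle x_m-\bar x,x_N-\bar x\rangle+s_m .$$
Letting first $N\to\infty$ and then $m\to\infty$, we obtain $(1+2\kappa)\mu^2\le\mu^2$. Hence $\mu=0$. □

**Remark 4.4** Part (b) covers the $L^1$, Huber and hinge penalties. For the constraints $x\ge0$ and $0\le x\le1$, it applies with $x_0=0$ and exact data. Part (c) shows that (LS) is strictly weaker than (S). We have not characterized (LS) among all strictly convex $\varphi$ that violate the growth condition in (a).

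### 4.3 Total variation

Let $\Omega=(0,1)^d$. For $x\in L^2(\Omega)$, put
$$\mathrm{TV}(x)=\sup\Big\{\int_\Omega x\operatorname{div}\xi:\ \xi\in C_c^\infty(\Omega;\mathbb R^d),\ |\xi|\le1\Big\}.$$
We use the following facts from [23]: the coarea formula, the lower semicontinuity of TV in $L^1$, the compactness of $BV(\Omega)\subset L^1(\Omega)$, and the continuity of $BV(\Omega)\subset L^2(\Omega)$ for $d\le2$.

**Theorem 4.5** *If $d\le2$, then* TV *has property* (S). *If $d\ge3$, then* (LS) *fails, even with the starting point $x_0=0$.*

*Proof* Let $d\le2$. Condition (2.3) is a known property of strict convergence in $BV$, and we recall its proof. Suppose that $z_n\rightharpoonup x$ in $L^2$ and $\mathrm{TV}(z_n)\to\mathrm{TV}(x)<\infty$. By compactness, $z_n\to x$ in $L^1$.

Write $z^{[m]}=\max\{-m,\min\{z,m\}\}$. Then $z_n^{[m]}\to x^{[m]}$ in $L^2$ for each $m$. The coarea formula gives
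$$\mathrm{TV}(z)=\mathrm{TV}(z^{[m]})+\mathrm{TV}(z-z^{[m]}).$$
By lower semicontinuity and the embedding into $L^2$, there is a constant $c$ such that
$$\limsup_{n\to\infty}\|z_n-z_n^{[m]}\|_{L^2}\le c\Big(\|x-x^{[m]}\|_{L^1}+\mathrm{TV}(x)-\mathrm{TV}(x^{[m]})\Big).$$
The right side tends to zero as $m\to\infty$, again by lower semicontinuity. Hence $z_n\to x$ in $L^2$, and (S) follows.

Now let $d\ge3$. Choose pairwise disjoint balls, compactly contained in $\Omega$, with centers $\omega_i$ and radii $2\rho_i$, where $\sum\rho_i^{d-2}<\infty$. Let $\chi_i$ be the characteristic function of the concentric ball of radius $\rho_i$. Fix a smooth vector field $\xi$, compactly supported in $\{|\omega|<2\}$, with $|\xi|\le1$ and $\xi(\omega)=\omega$ on the unit sphere. Put
$$v_i=\operatorname{div}\Big[\xi\Big(\frac{\cdot-\omega_i}{\rho_i}\Big)\Big].$$
These functions have disjoint supports, and $\|v_i\|^2=\rho_i^{d-2}\|\operatorname{div}\xi\|^2$. So $v=\sum_iv_i$ belongs to $L^2(\Omega)$.

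Applying the definition of TV to finite sums and passing to the limit, we get
$$\langle v,x\rangle\le\mathrm{TV}(x),\qquad\langle v-v_i,x\rangle\le\mathrm{TV}(x)\qquad\text{for all } x\in L^2(\Omega).$$
The first inequality shows that $C=(\partial\mathrm{TV})^{-1}(v)$ is the cone $\{x:\mathrm{TV}(x)=\langle v,x\rangle\}$. The second shows that $\langle v_i,x\rangle\ge0$ on $C$.

By the divergence theorem, $\langle v_i,\chi_l\rangle=\delta_{il}\mathrm{TV}(\chi_l)$. Hence $e_i=\chi_i/\|\chi_i\|$ belongs to $C$, and $\langle v,e_i\rangle>0$. Theorem 4.1 applies with $e_i^*=v_i/\langle v_i,e_i\rangle$. □

We close with a function space counterpart of the test problem in [11].

**Example 4.6** In $H=L^2(0,1)$, consider
$$\min_{x\in H}\ \|x\|_{L^1}+\frac12\|Kx-q\|^2 .$$
The backward step is pointwise soft thresholding:
$$(I+r\partial G)^{-1}x=\max\{|x|-r,0\}\operatorname{sign}x.$$
For $v\equiv1$, the set $(\partial G)^{-1}(v)$ is the cone of nonnegative functions. Let $K$ and $q$ be given by Theorem 4.1. Then $K$ is an integral operator with a square integrable kernel, and the problem has a unique minimizer $\bar x\ne0$.

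Take $r_n=1$ and start at zero. The plain iterates (1.1) converge weakly to $\bar x$, but their relative error $\|x_n-\bar x\|/\|\bar x\|$ is at least $1/14$ at every step. With the same data, $f=0$ and $\alpha_n=1/(n+2)$, the regularized iterates (1.3) converge to $\bar x$ in norm by Theorem C.
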